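# Nonexpansiveness of the Modulability Index: Convex Cones in Incomplete Normed Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iusem and Seeger proved that the modulability index of a closed convex cone is nonexpansive in a reflexive Banach space, and left open whether reflexivity is needed. We determine the separable normed spaces in which their theorem holds: they are the spaces that are majorizing in their completion for every closed reproducing cone. Some incomplete spaces have this property. In every separable space without it the index is discontinuous, and we compute the optimal additive error in the nonexpansiveness inequality. Under the continuum hypothesis, separability cannot be omitted from the characterization.

*Mathematics Subject Classifications:* 46B20, 46B40, 52A05, 54B20.

*Key Words:* Convex cones, modulability index, radius of modulability, majorizing subspace.

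## 1 Introduction

The modulability index of a convex cone measures how cheaply a vector can be split as a difference of two elements of the cone. Iusem and Seeger [7, Corollary 2] showed that, in a reflexive Banach space, this index is a nonexpansive function of the cone. They left the general case open and pointed out that a counterexample would have to violate a certain qualification condition.

Classical arguments settle the case of Banach spaces (Proposition 1). The difficulty lies with incomplete spaces, where the answer depends on the position of the space inside its completion.

We follow the notation of [7]. Throughout, $X\neq\{0\}$ is a real normed space with closed unit ball $B_X$, and $E$ is its completion. The set $\Xi(X)$ of closed convex cones other than $\{0\}$ and $X$ carries the metric
$$\varrho(K_1,K_2)=\operatorname{haus}(K_1\cap B_X,\,K_2\cap B_X),$$
where haus is the Pompeiu-Hausdorff distance. The modulability index of $K\in\Xi(X)$ is
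$$\mu(K)=\sup\{r\ge0:\ rB_X\subset K^\bullet\},\qquad K^\bullet=\{u-v:\ u,v\in K,\ \|u\|+\|v\|\le1\}.$$
The cone $K$ is called *modulable* if $\mu(K)>0$, *reproducing* if $K-K=X$, *solid* if it has nonempty interior, and *qualified* if $K^\bullet$ and its closure have the same interior. We write $\operatorname{Mod}(X)$ for the set of modulable members of $\Xi(X)$. In a Banach space, a closed convex cone is modulable if and only if it is reproducing [1, 3].

Our aim is to evaluate
$$\Delta(X)=\sup_{K_1,K_2\in\Xi(X)}\big\{|\mu(K_1)-\mu(K_2)|-\varrho(K_1,K_2)\big\}.$$
This number lies in $[0,1]$ and vanishes exactly when $\mu$ is nonexpansive. Theorem 2 shows that, if $X$ is separable, then
$$\Delta(X)=\sup\{\mu(P):\ P\in\operatorname{Mod}(E),\ X+P\ne E\},\tag{1}$$
with $\sup\emptyset=0$. The main step is the lower bound, which rests on a construction of non-reproducing cones (Theorem 1). Table 1 lists some of the resulting values.

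| Normed space $X$ | $\Delta(X)$ |
|---|---|
| any space of codimension less than $2^{\aleph_0}$ in its completion | $0$ |
| the real span of the rational sequences in $\ell_2$ | $0$ |
| any separable inner product space that is not barrelled | $1/\sqrt2$ |
| $\mathcal C([a,b],\mathbb R)$ with the $L^1$-norm | $1$ |

Table 1. The failure of nonexpansiveness in four settings

## 2 Beyond Reflexivity

### 2.1 From a Normed Space to Its Completion

For $K\in\Xi(X)$, let $\widehat K$ be the closure of $K$ in $E$. Then $K=X\cap\widehat K$, and $K\cap B_X$ is dense in $\widehat K\cap B_E$. Hence $K\mapsto\widehat K$ is an isometry of $\Xi(X)$ into $\Xi(E)$.

The dual cone of $K$ is $K^+=\{y\in X^*:\langle y,x\rangle\ge0\ \ \forall x\in K\}$, and its normality index is
$$\nu(K^+)=\sup\{r\ge0:\ r[(B_{X^*}+K^+)\cap(B_{X^*}-K^+)]\subset B_{X^*}\}.$$
The next proposition is not new in substance. It combines [7, Proposition 4] with the duality theory of Grosberg-Krein [6] and Ellis [4], and with the convex series argument [9]. See also [10, Theorem 1.2].

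**Proposition 1.** *For every $K\in\Xi(X)$,*
$$\mu(K)\ \le\ \mu(\widehat K)\ =\ \nu(K^+)\ =\ \inf_{\|y\|_*=1}\ \sup_{x\in K\cap B_X}|\langle y,x\rangle|.\tag{2}$$
*The inequality is an equality if and only if $K$ is qualified. Moreover, $\mu$ is nonexpansive on $\Xi(E)$.*

*Proof.* Denote the infimum by $\bar\mu(K)$. It is nonexpansive in $K$, and $\bar\mu(K)=\bar\mu(\widehat K)$. By separation, $rB_X\subset\operatorname{cl}(K^\bullet)$ if and only if $r\le\bar\mu(K)$. Thus $\mu(K)\le\bar\mu(K)$, with equality if $K$ is qualified.

Conversely, suppose that equality holds. If the common value is zero, the symmetric convex sets $K^\bullet$ and $\operatorname{cl}(K^\bullet)$ both have empty interior. If it is positive, the convex set $K^\bullet$ has nonempty interior. In both cases $K$ is qualified.

Now let $P\in\Xi(E)$, $0<r\le\bar\mu(P)$, $x\in rB_E$ and $0<t<1$. Successive approximation gives
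$$x=\sum_{n\ge0}t^n(u_n-v_n),\qquad u_n,v_n\in P,\quad \|u_n\|+\|v_n\|\le1.$$
The series $\sum t^nu_n$ and $\sum t^nv_n$ converge to elements of $P$, so $(1-t)x\in P^\bullet$. Therefore $\mu(P)=\bar\mu(P)$.

Finally, the weak\* closed convex set $B_{X^*}-K^+$ has polar $K\cap B_X$. By the bipolar theorem, $(B_{X^*}+K^+)\cap(B_{X^*}-K^+)$ is the polar of $K^\bullet$. This yields $\nu(K^+)=\bar\mu(K)$. □

### 2.2 Majorization versus Qualification

Given $P\in\operatorname{Mod}(E)$, write $y\le z$ if $z-y\in P$. There are a constant $c>0$ and a map $m:E\to P$ such that
$$\pm y\le m(y),\qquad\|m(y)\|\le c\|y\|.\tag{3}$$
Indeed, take $m(y)=u+v$ for a suitable decomposition $y=u-v$.

We say that $y\in E$ is *majorized* if $y\le x$ for some $x\in X$. All vectors are majorized if and only if $X+P=E$, in which case $X$ is called *majorizing* for $P$.

**Definition 1.** *The set of exceptional cones for $X$ is*
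$$\mathcal E(X)=\{P\in\operatorname{Mod}(E):\ X+P\neq E\}.$$

A solid cone is never exceptional, because $X$ is dense in $E$.

For the positive cone of a normed lattice, majorization in the completion has been studied by Bilokopytov and Bohdanskyi [2]. We need to consider all cones of $E$ at once, including those that meet $X$ only at the origin. The following lemma adapts the usual proof that positive functionals are continuous.

**Lemma 1.** *For $P\in\operatorname{Mod}(E)$, the following conditions are equivalent:*

(a) $X+P=E$.

(b) $X+P+\mathbb Re=E$ *for some* $e\in E$.

(c) *For all $y\in E$ and $\varepsilon>0$, there is $x\in X$ with $y\le x$ and $\|x-y\|<\varepsilon$.*

*Proof.* Every order preserving, positively homogeneous function $q:E\to[0,\infty)$ satisfies $q\le C\|\cdot\|$ for some $C$. Otherwise there would be vectors $y_n$ with $\|y_n\|\le2^{-n}$ and $q(y_n)\ge n$. The vector $y=\sum m(y_n)$ would then satisfy $q(y)\ge n$ for all $n$.

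The implications (c)⇒(a)⇒(b) are immediate.

(b)⇒(a). Put $e'=m(e)$. By (b), the function
$$q(y)=\inf\{t\ge0:\ y\le x+te'\text{ for some }x\in X\}$$
is finite, so $q\le C\|\cdot\|$. Choose $x_1\in X$ with $C\|e'-x_1\|<1/2$. Then $e'-x_1\le x_2+e'/2$ for some $x_2\in X$, that is, $e'\le2(x_1+x_2)$. Since $e'$ is majorized and $q$ is finite, every vector is majorized.

(a)⇒(c). This time use $q(y)=\inf\{\|x\|:x\in X,\ y\le x\}$, with corresponding constant $C$. Choose $x_1\in X$ with $(C+1)\|y-x_1\|<\varepsilon$. There is $x_2\in X$ with $y-x_1\le x_2$ and $\|x_2\|<\varepsilon-\|y-x_1\|$. Take $x=x_1+x_2$. □

**Proposition 2.** *If $K\in\Xi(X)$ and $\widehat K\notin\mathcal E(X)$, then $\mu(K)=\mu(\widehat K)$.*

*Proof.* In view of (2), we may assume that $\widehat K$ is modulable. Then $X+\widehat K=E$.

Take $x\in X$ with $\|x\|<\mu(\widehat K)$, and write $x=u-v$ with $u,v\in\widehat K$ and $\|u\|+\|v\|<1$. Lemma 1(c) gives $u'\in X$, arbitrarily close to $u$, with $u'-u\in\widehat K$. Both $u'$ and $v'=u'-x=v+(u'-u)$ belong to $X\cap\widehat K=K$. If $u'$ is close enough to $u$, then $\|u'\|+\|v'\|\le1$, and so $x\in K^\bullet$. □

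## 3 Beyond Completeness

### 3.1 From Exceptional Cones to Non-Reproducing Cones

We shall use the following comparison from [7, Lemma 5]: if every unit vector of each of two cones lies within distance $\delta$ of the other cone, then their $\varrho$-distance is at most $2\delta$.

**Lemma 2.** *Let $R:E\to E$ be positively homogeneous and $\theta$-Lipschitz, with $\theta\le1/2$. Then $\Phi=I-R$ is a homeomorphism of $E$, and $\Phi(F)=F$ for every closed subspace $F$ with $R(F)\subset F$. If $P,Q\in\Xi(E)$ and $\Phi(Q)=P$, then $\varrho(P,Q)\le4\theta$.*

*Proof.* The first two assertions follow from the contraction principle and the estimate $\|\Phi x-\Phi x'\|\ge(1-\theta)\|x-x'\|$. For the last one, note that $\|x-\Phi x\|\le\theta\|x\|\le2\theta\|\Phi x\|$. □

A simple example shows what can go wrong.

**Example 1.** Let $X$ be the space of real polynomials in $t$, with the $\ell_1$-norm of the coefficients. Let $K$ be the cone of polynomials with nonnegative coefficients, so that $\mu(K)=1$. For $0<\varepsilon\le1/2$, put $K_\varepsilon=(1+\varepsilon t)K$.

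Suppose that $(a_n)\in\ell_1$ is nonnegative and that $(1+\varepsilon t)\sum a_nt^n$ is a polynomial. Then $a_n+\varepsilon a_{n-1}=0$ for large $n$, so $a_n$ is eventually zero. Hence $K_\varepsilon$ is closed in $X$, and Lemma 2 gives $\varrho(K,K_\varepsilon)\le4\varepsilon$. However, every element of $K_\varepsilon$ vanishes at $-1/\varepsilon$. Thus $K_\varepsilon$ is not reproducing and $\mu(K_\varepsilon)=0$.

A general space has no shift operator, and an exceptional cone need not have a dense trace on $X$. The second obstacle is removed by a familiar perturbation argument (compare [5]).

**Lemma 3.** *Suppose that $E$ is separable. Let $Y$ be a dense subspace of $E$, let $P\in\Xi(E)$, and let $0<\theta\le1/2$. There is an automorphism*
$$T=I+\sum_n\langle g_n,\cdot\rangle z_n,\qquad g_n\in E^*,\ z_n\in E,\quad\sum_n\|g_n\|_*\|z_n\|\le\theta,$$
*such that $Y\cap TP$ is dense in $TP$. If $P\in\mathcal E(X)$, then $TP\in\mathcal E(X)$.*

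*Proof.* Let $D$ be a countable dense subset of $P$, and let $y_1,y_2,\dots$ be a finite or infinite Hamel basis of its span. Pick $g_n\in E^*$ with $\langle g_n,y_n\rangle=1$ and $\langle g_n,y_j\rangle=0$ for $j<n$. Since $Y$ is dense, we can choose the $z_n$ successively so that $\|g_n\|_*\|z_n\|\le\theta2^{-n}$ and
$$y_n+\sum_{j<n}\langle g_j,y_n\rangle z_j+z_n\in Y.$$
The displayed vector is $Ty_n$. Hence $TD\subset Y$, which proves the density.

Suppose that $P\in\mathcal E(X)$. The cone $TP$ is closed and reproducing. In the order defined by $P$, put $e=\sum_n\|g_n\|_*\,m(z_n)$. Then $Tp\ge p-\|p\|e$ for every $p\in P$, so $TP\subset P+\mathbb Re$. By Lemma 1, the equality $X+TP=E$ would imply $X+P=E$. □

The linear perturbation of Example 1 is now replaced by a sublinear one, built from distances to finite dimensional subspaces.

**Theorem 1.** *Let $X$ be separable and $P\in\mathcal E(X)$. For every $\varepsilon>0$, there is a non-reproducing cone $K\in\Xi(X)$ such that $\varrho(\widehat K,P)\le\varepsilon$.*

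*Proof.* Fix $0<\theta\le\min\{1/2,\varepsilon/8\}$. Since $X\ne E$, the space $X$ is infinite dimensional. Let $Y$ be the kernel of a discontinuous linear functional on $X$, and pick $x_0\in X\setminus Y$. The subspace $Y$ is dense in $E$.

By Lemmas 2 and 3, after moving $P$ by at most $4\theta$ we may assume that $Y\cap P$ is dense in $P$. From now on, the order and the map $m$ in (3) refer to this new exceptional cone. Fix a sequence $(b_n)_{n\ge0}$ in $Y\cap P$ that is dense in $P$, and a vector $r_0\in E$ that is not majorized.

*Step 1. A series that is not majorized.* We construct $v_n\in Y\cap P$ and $r_{n+1}\in E$ for $n\ge0$. Put
$$F_n=\operatorname{span}\big(\{b_j:j\le n\}\cup\{v_j:j\le n-2\}\big),\qquad\alpha_n=\operatorname{dist}[x_0,F_n].$$
Each $F_n$ is a finite dimensional subspace of $Y$, so the $\alpha_n$ are positive. They are also nonincreasing.

Suppose that $r_0,\dots,r_n$ and $v_0,\dots,v_{n-1}$ have been chosen. Then $F_{n+1}$ and $\alpha_{n+1}$ are already determined. Since $m(r_n)\in P$, we can choose $v_n\in Y\cap P$ so that
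$$r_{n+1}:=m(r_n)-v_n\quad\text{satisfies}\quad\|r_{n+1}\|\le2^{-(n+1)}\alpha_{n+1}.$$
For $n\ge1$ it follows that
$$\|v_n\|\le c\|r_n\|+\|r_{n+1}\|\le(c+1)2^{-n}\alpha_n.\tag{4}$$
Moreover, $r_n\le v_n+r_{n+1}$ and $r_n\to0$. As $P$ is closed, $r_0\le\sum_{n\ge0}v_n$.

Choose $n_0\ge1$ with $(c+1)2^{1-n_0}\le\theta$. Split the last series into the terms with $n<n_0$, the even terms with $n\ge n_0$, and the odd terms with $n\ge n_0$. The first part belongs to $X$. Since $r_0$ is not majorized, one of the other two parts is not majorized. Let $J$ be its index set. We have obtained
$$w=\sum_{n\in J}v_n\ \text{ not majorized},\qquad\sum_{n\in J}\frac{\|v_n\|}{\alpha_n}\le\theta,\tag{5}$$
where the estimate comes from (4). Since distinct elements of $J$ differ by at least two,
$$v_n\in F_N\quad\text{whenever }n,N\in J\text{ and }n<N.\tag{6}$$

*Step 2. The cone.* Define
$$R(x)=\sum_{n\in J}\frac{\operatorname{dist}[x,F_n]}{\alpha_n}\,v_n,\qquad Q=\{x\in E:\ R(x)\le x\}.$$
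The map $R$ is positively homogeneous, takes values in $P$, and is $\theta$-Lipschitz by (5). Each function $\operatorname{dist}[\cdot,F_n]$ is a seminorm and each $v_n$ lies in $P$. Hence
$$R(x\pm x')\le R(x)+R(x').\tag{7}$$
It follows that $Q$ is a closed convex cone contained in $P$. Since $Q=\Phi^{-1}(P)$ for $\Phi=I-R$, Lemma 2 shows that $Q\in\Xi(E)$ and $\varrho(P,Q)\le4\theta$.

*Step 3. The trace of $Q$ on $X$ is dense.* Let $N\in J$ and $x\in F_N$. The terms of $R(x)$ with $n\ge N$ vanish, and the others belong to $F_N$ by (6). Thus $R(F_N)\subset F_N$, and Lemma 2 gives $\Phi(F_N)=F_N$.

Every $b_j$ lies in some such $F_N$, so $\Phi^{-1}(b_j)\in X$. These vectors are dense in $Q$ because $\Phi$ is a homeomorphism. Therefore $K=X\cap Q$ belongs to $\Xi(X)$ and $\widehat K=Q$. Its closure lies within $8\theta\le\varepsilon$ of the original cone.

*Step 4. The trace is not reproducing.* Suppose that $x_0=y-z$ with $y,z\in K$. By the definition of $\alpha_n$ and by (7),
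$$w=R(x_0)\le R(y)+R(z)\le y+z\in X.$$
This contradicts (5). □

### 3.2 Measuring the Failure of Nonexpansiveness

Theorem 1 supplies cones of index zero near an exceptional cone. Cones of large index come from a standard dilation.

**Lemma 4.** *For every $P\in\operatorname{Mod}(E)$ and $\varepsilon>0$, there is $L\in\Xi(X)$ with $\varrho(\widehat L,P)\le\varepsilon$ and $\mu(L)\ge\mu(P)$.*

*Proof.* Since $P-P=E\ne P$, there is a unit vector $z\in P$ with $\eta=\operatorname{dist}[-z,P]>0$. For $0<t<\eta$, let
$$P_t=\operatorname{cl}[P+\mathbb R_+(z+tB_E)].$$
If $x=p+\lambda(z+tb)$ with $p\in P$, $\lambda\ge0$ and $b\in B_E$, then $\|x\|\ge\lambda(\eta-t)$ and $\operatorname{dist}[x,P]\le\lambda t$. Hence
$$\operatorname{dist}[x,P]\le\frac{t}{\eta-t}\|x\|\qquad\forall x\in P_t.$$
For small $t$ this gives $-z\notin P_t$ and $\varrho(P_t,P)\le\varepsilon$.

The cone $P_t$ is solid. It is therefore not exceptional, and $L=X\cap P_t$ is dense in it. Proposition 2 yields $\mu(L)=\mu(P_t)\ge\mu(P)$. □

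**Theorem 2.** *For a normed space $X$, consider the following conditions:*

(a) *$\mu$ is nonexpansive on $\Xi(X)$.*

(b) *$\mu$ is continuous on $\Xi(X)$.*

(c) *Every $K\in\Xi(X)$ is qualified.*

(d) *$\mu(K)=\nu(K^+)$ for every $K\in\Xi(X)$.*

(e) *$X+P=E$ for every closed reproducing convex cone $P\subset E$.*

*Conditions (a)-(d) are equivalent, and they are implied by (e). If $X$ is separable, then all five conditions are equivalent and formula (1) holds.*

*Proof.* Proposition 1 gives (d)⇔(c)⇒(a), and (a)⇒(b) is clear.

Suppose that $K$ is not qualified. Then $\mu(K)<\mu(\widehat K)$. Lemma 4, applied to $\widehat K$, gives cones $L_n\to K$ with $\mu(L_n)\ge\mu(\widehat K)$, so $\mu$ is discontinuous at $K$. Thus (b)⇒(c).

Condition (e) says that $\mathcal E(X)=\emptyset$. It implies (c) by Propositions 1 and 2.

Let $\omega$ be the right-hand side of (1). The same two propositions give
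$$\mu(\widehat K)-\omega\le\mu(K)\le\mu(\widehat K)\qquad\forall K\in\Xi(X).$$
Since $\mu$ is nonexpansive on $\Xi(E)$, we obtain $\Delta(X)\le\omega$.

Now let $X$ be separable and $P\in\mathcal E(X)$. Theorem 1 and Lemma 4 give $K_n,L_n\in\Xi(X)$ such that
$$\widehat K_n\to P,\qquad\widehat L_n\to P,\qquad\mu(K_n)=0,\qquad\mu(L_n)\ge\mu(P).$$
In particular $\varrho(K_n,L_n)\to0$, whence $\Delta(X)\ge\mu(P)>0$. This proves both (1) and (a)⇒(e). □

For separable spaces, condition (e) thus also marks the exact range of validity of the duality formula $\mu(K)=\nu(K^+)$ of [7, Theorem 6].

### 3.3 The Radius of Modulability

The radius of modulability $\rho_{\rm mod}(K)$ is the $\varrho$-distance from $K$ to the non-modulable members of $\Xi(X)$. In a reflexive Banach space, $\operatorname{Mod}(X)$ is open and $\mu\le\rho_{\rm mod}$ [7, Proposition 7 and Corollary 4]. The next formula isolates the effect of incompleteness.

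**Theorem 3.** *If $X$ is separable and $K\in\Xi(X)$, then*
$$\rho_{\rm mod}(K)=\min\Big\{\rho_{\rm mod}(\widehat K),\ \inf_{P\in\mathcal E(X)}\varrho(\widehat K,P)\Big\},$$
*where $\rho_{\rm mod}(\widehat K)$ is computed in $\Xi(E)$ and $\inf\emptyset=\infty$.*

*Proof.* If $Q\in\Xi(X)$ is not modulable, then $\widehat Q$ is either non-modulable or exceptional, by Proposition 2. This gives the inequality $\ge$.

For the converse, it suffices to approximate each non-modulable or exceptional $P\in\Xi(E)$ by closures of non-modulable members of $\Xi(X)$. Theorem 1 does this for exceptional cones. If $P$ is not modulable, apply Lemma 3 with $Y=X$. The cone $TP$ is not modulable and lies within $4\theta$ of $P$. It is the closure of $X\cap TP$, which is not modulable by (2). □

**Example 2.** Let $X=\mathcal C([a,b],\mathbb R)$ with the $L^1$-norm, and let $K$ be the cone of nonnegative functions, as in [7, Example 8]. Decomposition into positive and negative parts gives $\mu(K)=\mu(\widehat K)=1$. An integrable function that is not essentially bounded above has no continuous majorant, so $\widehat K$ is exceptional. Consequently,
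$$\Delta(X)=1,\qquad\mu(K)=1,\qquad\rho_{\rm mod}(K)=0.$$
Thus $\operatorname{Mod}(X)$ is not open, and the inequality $\mu\le\rho_{\rm mod}$ fails by the largest possible amount.

## 4 Spaces With and Without Exceptional Cones

### 4.1 Nonexpansiveness without Completeness

Condition (e) of Theorem 2 is strictly weaker than completeness.

**Theorem 4.** *A normed space $X$ has no exceptional cones, and hence satisfies $\Delta(X)=0$, in each of the following cases:*

(a) *There are $y_n\in E$ with $\sum\|y_n\|<\infty$ and $E=X+\{\sum t_ny_n:(t_n)\in\ell_\infty\}$.*

(b) $\dim(E/X)<2^{\aleph_0}$.

*Proof.* Fix $P\in\operatorname{Mod}(E)$.

(a) Put $e=\sum m(y_n)$. Then $\sum t_ny_n\ge-\|t\|_\infty e$, so $X+P+\mathbb Re=E$. Lemma 1 applies.

(b) Suppose that $P$ is exceptional. Write $y\preceq z$ if $z-y\in X+P$. This pre-order is compatible with addition and with multiplication by positive scalars, and $y\preceq0$ means that $y$ is majorized. By (3), some $p_0\in P$ is not majorized.

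Partition the positive integers into the sets $I_j=\{2^j(2k+1):k\ge0\}$, $j\ge0$, and note that $\min I_j>j$. Proceeding by induction on $j$, we define $p_n$ for $n\in I_j$ from the previously defined vector $p_j$. By density, we can write
$$p_j=x+\sum_{n\in I_j}x_n,\qquad x,x_n\in X,\quad\|x_n\|\le4^{-n}/c.$$
Set $p_n=m(x_n)$. Then $\|p_n\|\le4^{-n}$ for $n\ge1$, and
$$p_j\preceq\sum_{n\in I_j,\ n\ge N}p_n\qquad\forall j,N.\tag{8}$$

For $1<t<2$, let $u_t=\sum_{n\ge0}t^np_n\in P$. By (8), $p_j\preceq t^{-N}u_t$ for all $N$. Hence $p_j\preceq\eta u_t$ for every $\eta>0$. If $1<s<t$, then
$$u_s\le\sum_{n<N}s^np_n+(s/t)^Nu_t\qquad\forall N,$$
and therefore $u_s\preceq\eta u_t$ for every $\eta>0$.

Suppose that the vectors $u_t$ are linearly dependent modulo $X$. Isolating the largest index, we get $u_t-\sum_i\lambda_iu_{s_i}\in X$ with finitely many $s_i<t$. Thus
$$u_t\preceq\sum_i|\lambda_i|u_{s_i}\preceq\tfrac12u_t.$$
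It follows that $p_0\le u_t\preceq0$, a contradiction. So the $u_t$ are independent modulo $X$, and $\dim(E/X)\ge2^{\aleph_0}$. □

**Example 3.** Let $X$ be the real linear span of the sequences in $\ell_2$ with rational entries. This is a dense subspace. It is proper, since the entries of any $x\in X$ span a finite dimensional vector space over $\mathbb Q$. Every element of $\ell_2$ differs from a rational sequence by at most $2^{-n}$ in the $n$-th coordinate. Theorem 4(a), with $y_n$ equal to $2^{-n}$ times the $n$-th unit vector, gives $\Delta(X)=0$.

### 4.2 Inner Product Spaces

A normed space is *barrelled* if every pointwise bounded subset of its dual is norm bounded. For instance, $\mathcal C([0,1],\mathbb R)$ with the $L^2$-norm is not barrelled, as the functionals $x\mapsto n\int_0^{1/n}x$ show. The first half of the next proof uses the link between modulability and angles developed in [8].

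**Proposition 3.** *Let $X$ be an inner product space. Then $\mu(P)\le1/\sqrt2$ for every $P\in\mathcal E(X)$, and this bound is attained if $X$ is not barrelled. In particular, $\Delta(X)=1/\sqrt2$ if $X$ is separable and not barrelled.*

*Proof.* Identify $E$ with its dual. Let $u,v\in P^+$ be distinct unit vectors forming an angle $\vartheta$, and put $y=(u-v)/\|u-v\|$. The vectors $y+\sin(\vartheta/2)v$ and $-y+\sin(\vartheta/2)u$ both have norm $\cos(\vartheta/2)$. Hence $|\langle y,x\rangle|\le\cos(\vartheta/2)$ on $P\cap B_E$, and (2) gives $\mu(P)\le\cos(\vartheta/2)$.

Thus $\langle u,v\rangle\ge s:=2\mu(P)^2-1$ for all unit vectors $u,v\in P^+$. If $s>0$, then $v+sB_E\subset P^{++}=P$ for any such $v$. In that case $P$ is solid and cannot be exceptional. This proves the bound.

Suppose that $X$ is not barrelled. Take $g_n\in E$, pointwise bounded on $X$, with $\|g_n\|\to\infty$. The unit vectors $f_n=g_n/\|g_n\|$ tend weakly to zero. After passing to a subsequence, $\|g_n\|\ge4^n$ and the projection of $f_n$ onto the span of its predecessors has norm at most $4^{-n}$. The Gram-Schmidt process gives an orthonormal sequence $(e_n)$ with $\|e_n-f_n\|\le2\cdot4^{-n}$. Therefore $\langle e_n,x\rangle=O(4^{-n})$ for each $x\in X$.

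Let $P=\{x\in E:\langle e_n,x\rangle\ge0\ \ \forall n\}$. Every $x\in E$ is a difference of two orthogonal elements of $P$, so $\mu(P)\ge1/\sqrt2$. The vector $\sum2^{-n}e_n$ is not majorized, so $P$ is exceptional. The last assertion follows from (1). □

## 5 Beyond Separability

One might hope to remove separability from Theorem 2, or to add the openness of $\operatorname{Mod}(X)$ to its list of equivalent conditions. A construction in the style of Luzin sets shows that, under the continuum hypothesis, both extensions are false.

**Proposition 4.** *Assume the continuum hypothesis.*

(a) *There is a nonseparable inner product space $X$ with $\Delta(X)=0$ and $\mathcal E(X)\ne\emptyset$.*

(b) *There is a separable inner product space $X$ such that $\operatorname{Mod}(X)$ is open and $\mu$ is discontinuous.*

*Proof.* Let $E=\ell_2(\Gamma)$, where $\Gamma$ has cardinality $\aleph_1$ in case (a) and $\aleph_0$ in case (b). Let $\mathcal N$ be the family of cones
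$$N=\{x\in E:\langle f_n,x\rangle\ge0\ \ \forall n\},$$
where $(f_n)$ is a weakly null sequence of unit vectors. Write $\Pi_F$ for the orthogonal projection onto a finite dimensional subspace $F$. We need two facts.

*Every nonsolid $P\in\operatorname{Mod}(E)$ is contained in a member of $\mathcal N$.* Given $F$ and $\varepsilon>0$, there is a unit vector $f\in P^+$ with $\|\Pi_Ff\|\le\varepsilon$. Otherwise, with $(a_i)$ an orthonormal basis of $F$ and $z=\sum_im(a_i)$, we would have
$$\varepsilon\|f\|\le\sum_i|\langle f,a_i\rangle|\le\langle f,z\rangle\qquad\forall f\in P^+.$$
This would give $z+\varepsilon B_E\subset P$. We can therefore choose unit vectors $f_n\in P^+$ whose projections onto the span of their predecessors tend to zero. Such a sequence is weakly null.

*For $N\in\mathcal N$ and finite dimensional $F$, the set $F+N$ is meager.* It is the union of the closed sets $kB_F+N$, $k\ge1$. If one of them contained a ball $x+rB_E$ with $r>0$, we would have $\langle f_n,x\rangle-r\ge-k\|\Pi_Ff_n\|$ for all $n$. This is impossible as $n\to\infty$.

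By the continuum hypothesis, we can enumerate $\mathcal N$ as $(N_\alpha)_{\alpha<\omega_1}$ and a base of nonempty open subsets of $E$ as $(U_\alpha)_{\alpha<\omega_1}$. Using Baire's theorem, choose recursively
$$x_\alpha\in U_\alpha\setminus\bigcup_{\beta\le\alpha}\big[(X_\alpha+N_\beta)\cup(X_\alpha-N_\beta)\big],\qquad X_\alpha=\operatorname{span}\{x_\gamma:\gamma<\alpha\}.$$
The span $X$ of all the $x_\alpha$ is dense in $E$ and differs from every $X_\beta$. An element of $X\setminus X_\beta$ has the form $\lambda x_\alpha+x'$ with $\alpha\ge\beta$, $\lambda\ne0$ and $x'\in X_\alpha$. By construction it does not belong to $N_\beta$. Hence
$$X\cap N_\beta\subset X_\beta\qquad\forall\beta<\omega_1.\tag{9}$$

The positive cone $P$ of $\ell_2(\Gamma)$ is modulable and nonsolid. By (9), $X\cap P$ is not reproducing in $X$. If $X+P=E$, every $x\in X$ could be written as $x'-(x'-x)$ with $x'\in X$ and $x'\ge m(x)$, and $X\cap P$ would be reproducing. So $P$ is exceptional.

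Now let $K\in\Xi(X)$ have a modulable closure. By the first fact and (9), either $\widehat K$ is solid or $K\subset X_\beta$ for some $\beta$.

In case (a), the second alternative is impossible, since a separable cone cannot be reproducing in the nonseparable space $E$. Thus no cone $\widehat K$ is exceptional, and Propositions 1 and 2 give $\Delta(X)=0$.

In case (b), the second alternative is impossible whenever $K$ is modulable, because $X_\beta\ne X$. Hence every modulable $K=X\cap\widehat K$ is solid. In any normed space, solid cones are modulable and form an open set [7, Proposition 8 and Corollary 5]. So $\operatorname{Mod}(X)$ is open. Since $X$ is separable and $\mathcal E(X)\neq\emptyset$, Theorem 2 shows that $\mu$ is discontinuous. □
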